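# Size versus subdeterminants in tight formulations for independent set

Claude

*Autonomous unpublished manuscript*

**Abstract**

The independent set polytope of an $n$-vertex graph of treewidth $k$ has an extended formulation of size $O(2^kn)$. We quantify how far such a small formulation must be from total unimodularity. We consider formulations whose data and projection are integer and in which every independent set lifts to an integer point. Fix $k\ge7$ and let $t=1+\log_2\Delta\le n$. If subdeterminants are limited to $\Delta$, the size needed in the worst case is $t(n/t)^{\Theta(k)}$, up to factors depending only on $k$. Thus, for $k\ge10$, linear size forces subdeterminants $2^{\Omega(n)}$. In the totally unimodular case the size needed is $n^{k\log_32+O(1)}$. The trade-off $t(n/t)^{\Theta(k)}$ also holds for capacitated network flows with $t-1$ side equations, even with arbitrary real data and projections.

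**Keywords:** independent set; extended formulation; treewidth; total unimodularity; subdeterminants; network flows

## 1 Introduction

Total unimodularity and dynamic programming are two standard sources of exact linear programs. When a dynamic program runs along a path, it is a network flow problem, and total unimodularity explains why its linear program is exact. When it runs along a tree, this explanation is no longer available.

Buchanan and Butenko [4] meet this difficulty for independent set on graphs of treewidth $k$. They observe that passing to a path decomposition gives a flow formulation of size $n^{O(k)}$. To reach size $O(2^kn)$, they introduce hyperarcs and obtain integrality from the theorem of Martin, Rardin and Campbell [13]. It is natural to ask whether this step is necessary. Capacitated flows, minimum cuts, or a matrix with moderate subdeterminants might also give linear size.

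We show that, among integer formulations, they do not. Let $\gamma=\log_32\approx0.631$ and fix $k\ge7$. In Section 4 we prove that totally unimodular integer formulations need size $\Omega(n^{(k-6)\gamma})$ on some graphs of treewidth at most $k$. Path decompositions give size $O(n^{(k+3)\gamma})$. So that method is optimal in this class, up to an additive constant in the exponent.

Our main result covers the whole range of subdeterminants. If they are at most $\Delta$ and $t=1+\log_2\Delta\le n$, then the worst-case size of a smallest integer formulation lies between
$$\Omega\big(t\,(n/t)^{(k-6)\gamma/2}\big)\qquad\text{and}\qquad O\big(t\,(n/t)^{(k+3)\gamma}\big).$$
Here and below, hidden constants may depend on $k$. For $k\ge10$, linear size therefore requires $\Delta=2^{\Omega(n)}$. Moreover, for no fixed $\varepsilon>0$ do subdeterminants $2^{n^{1-\varepsilon}}$ permit size $f(k)n^{O(1)}$.

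Section 5 proves the same lower bound for capacitated flows with $t-1$ side equations, with no integrality assumption. In particular, for $k\ge10$, a linear-size flow formulation with two-tailed hyperarcs needs a linear number of them in the worst case.

### 1.1 Preliminaries and related work

Let $P(G)$ be the convex hull of the characteristic vectors $\chi^I$ of the independent sets of $G$. A *formulation* of $P(G)$ is a polyhedron
$$Q=\{y\in\mathbb R^d: Ay\le b,\ A'y=b'\}$$
with an affine map $\pi$ such that $\pi(Q)=P(G)$. Its *size* is the number of inequalities. A *lift* of $I$ is a point $y\in Q$ with $\pi(y)=\chi^I$.

The formulation is *integer* if $A,A',b,b'$ and the coefficients of $\pi$ are integer and every independent set has an integer lift. Its *subdeterminants* are the absolute values of the minors of the matrix formed by $A$ and $A'$. The rows of $\pi$ are not included, which only strengthens a lower bound. For a totally unimodular matrix with integer data, integer lifts exist automatically. The treewidth formulation of [4], written in its flow variables, is integer.

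A *flow formulation with $q$ side equations* takes $Q$ to be the set of flows in a digraph that meet given supplies, lower and upper capacities, and $q$ further linear equations. All data and $\pi$ may be real, and capacities may be infinite. Its size is the number of arcs. A hyperarc with two tails can be replaced by two arcs and one side equation, by sending the second arc to a common auxiliary node.

Formulations of size $O(2^kn)$ were also obtained by Laurent [12]. Lower bounds in terms of treewidth for unrestricted formulations appear in [1, 6]. Such bounds cannot detect the effect studied here, since our polytopes have linear extension complexity. Bounded subdeterminants have been studied mainly as a condition for tractability [2, 7]. Bader et al. [3] study reformulations based on matrices that are close to totally unimodular.

The closest earlier work concerns path-like models. Fiorini and Pashkovich [8] prove exponential lower bounds for uncapacitated flow formulations. They ask for bounds in the capacitated case and propose comparing the expressive power of modeling tools. Section 5 uses their ideas of making the projection nonnegative and splicing paths. Razgon [15] proves a lower bound of $n^{k/c}$, for a constant $c$, for nondeterministic read-once branching programs representing the vertex covers of graphs of treewidth $k$. Hrubeš and Yehudayoff [9] use labeled trees to separate monotone algebraic branching programs from monotone circuits.

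Our graphs also encode labeled trees, and the descent in Lemma 5 follows the three-branch argument of Parsons [14]. However, a general matrix supplies no order in which the tree is traversed. We replace that order by a parity identity, each occurrence of which contributes a factor of two to a subdeterminant. Standard facts on linear programming and lattices can be found in [16].

## 2 Formulation based on flows with side equations

We begin with the upper bound, which interpolates between the path and tree constructions of [4]. The gluing of local distributions used below is standard; see also [11].

We need the known fact that a tree with $p$ nodes has a path decomposition with bags of size at most $\log_3p+2$ (cf. [5]). To recall the argument, the edges with more than $p/3$ nodes on both sides form a path. Removing this path, or a centroid if there are no such edges, leaves components with at most $p/3$ nodes. Induction gives the bound.

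Let $G$ have $n$ vertices and treewidth at most $k$. It has a tree decomposition of width at most $k$ with $O(n)$ nodes and maximum degree three [10]. Given an integer $1\le\tau\le n$, delete $O(\tau)$ tree edges so that each remaining *piece* has $O(n/\tau)$ nodes.

We may also arrange that each piece meets at most three deleted edges. A piece meeting $j\ge4$ of them has an edge with at least two on each side. Deleting that edge reduces the sum of $\max(j-3,0)$ over all pieces by one, so $O(\tau)$ further deletions suffice.

The *separator* of a deleted edge is the intersection of the bags at its ends. Let $G_i$ be the subgraph induced by the bags of piece $i$, and let $\partial_i$ be the union of its separators. Thus $|\partial_i|\le3(k+1)$. If the piece has $p$ nodes, then $G_i$ has a path decomposition with bags of size at most $(k+1)(\log_3p+2)$. We may assume that it starts and ends with an empty bag and changes one vertex at a time.

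For each $\beta\subseteq\partial_i$, form a layered network $D_{i,\beta}$. The nodes of a layer are the independent subsets of the corresponding bag that agree with $\beta$ on its vertices in $\partial_i$. Arcs join compatible subsets in consecutive layers. Source–sink paths then correspond to the independent sets of $G_i$ that meet $\partial_i$ in $\beta$. Add a return arc from sink to source, and denote its flow by $\rho_{i,\beta}$.

**Extended Formulation:**
$$y^{i,\beta}\text{ is a nonnegative circulation in }D_{i,\beta},\quad\text{for all }i,\beta, \tag{1}$$
$$\sum_\beta\rho_{1,\beta}=1, \tag{2}$$
$$\sum_{\beta:\,\beta\cap S=\sigma}\rho_{i,\beta}=\sum_{\beta:\,\beta\cap S=\sigma}\rho_{i',\beta},\quad\text{for adjacent pieces }i,i'\text{ with separator }S\text{ and all }\sigma\subseteq S. \tag{3}$$

To define $\pi$, assign each vertex $v$ to one piece containing it. Let $x_v$ be the total flow in that piece on the arcs that add $v$ to the chosen set.

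**Lemma 1.** *The system (1)–(3) is an integ er formulation of $P(G)$ of size $O(\tau(n/\tau)^{(k+1)\gamma+1})$. It has $O(\tau)$ side equations, and its subdeterminants are $2^{O(\tau)}$.*

*Proof.* An independent set gives a 0-1 solution by selecting its path in each piece.

Conversely, (2) and (3) make the total flow in each piece one. Decomposing it into paths gives a probability distribution on the independent sets of $G_i$. By (3), adjacent pieces induce the same distribution on their separator. Sample one piece, and then each further piece conditionally on the separator it shares with a piece already sampled. The pieces form a tree decomposition of $G$, so the result is an independent set. Its expected characteristic vector is $x$.

A piece with $p$ nodes has $O(1)$ networks, each with $O(p)$ layers of size $O(p^{(k+1)\gamma})$. This gives the size bound.

The matrix of (1) is totally unimodular and stays so when unit rows are appended. Each of the $O(\tau)$ side rows is a signed sum of $O(1)$ unit rows. Multilinearity of the determinant gives the last claim. ∎

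**Theorem 1.** *Fix $k$, and let $1\le t\le n$. Every $n$-vertex graph of treewidth at most $k$ has an integer flow formulation of size $O(t(n/t)^{(k+3)\gamma})$, with at most $t-1$ side equations and subdeterminants at most $2^{t-1}$.*

*Proof.* Note that $2\gamma>1$. For $t$ above a suitable constant, apply Lemma 1 with $\tau=\lfloor ct\rfloor$ and $c>0$ sufficiently small. Otherwise, use the whole decomposition as one piece. Then (3) is absent, and (2) just fixes the flow on one arc. ∎

## 3 Graphs based on labeled trees

Fix $r,h\ge1$, and let $T$ be the complete ternary tree with $3^h$ leaves. A *labeling* $\ell$ gives each node $u$ a word $\ell(u)\in\mathbb F_2^r$.

Subdivide every edge of $T$ into $r$ *links*, and call the vertices of the resulting tree *points*. A labeling extends to points by changing one bit at a time. On the edge from a parent $u$ to a child $w$, the $i$-th point ($0\le i\le r$) receives the first $i$ bits of $\ell(w)$ followed by the last $r-i$ bits of $\ell(u)$.

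The $i$-th link $e$ of that edge *reads* bits $1,\dots,i$ of $w$ and bits $i,\dots,r$ of $u$. Their values form the *pattern* $\ell(e)\in\{0,1\}^{r+1}$. A pattern determines the words at both ends of its link.

**Definition 1.** The graph $H=H_{r,h}$ has the following vertices and edges.

- There is a *bit vertex* for each bit of each node of $T$.
- There is an *indicator* $g_{e,\alpha}$ for each link $e$ and pattern $\alpha$. It is joined to each bit vertex read by $e$. The connection is an edge if $\alpha$ sets that bit to 0. Otherwise it is a path of length two through a new *middle vertex*.
- There is an *apex*, adjacent to all other vertices.

A labeling $\ell$ defines an independent set $I(\ell)$. It consists of the bit vertices of value 1, the middle vertices adjacent to bit vertices of value 0, and the indicators $g_{e,\ell(e)}$. Let $z^\ell$ be the restriction of $\chi^{I(\ell)}$ to the indicators.

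Call a real vector $z=(z_{e,\alpha})$ *consistent* if, for every point $p$ and word $\omega$, the sum
$$z(p,\omega)=\sum_{\alpha:\ \alpha\text{ gives }p\text{ the word }\omega}z_{e,\alpha}$$
is the same for all links $e$ at $p$. These are homogeneous linear equations. For consistent $z$, the *mass* $\lambda(z)=\sum_\alpha z_{e,\alpha}$ does not depend on $e$. Each $z^\ell$ is consistent and has mass one.

**Lemma 2.** *The graph $H$ has treewidth at most $r+2$ and at most $\nu_r3^h$ vertices, where $\nu_r$ depends only on $r$. The sets*
$$F=\operatorname{conv}\{\chi^{I(\ell)}:\ell\text{ a labeling}\},\qquad \widehat F=\operatorname{conv}\big(F\cup\{\chi^{\{\mathrm{apex}\}}\}\big)$$
*are faces of $P(H)$.*

*Proof.* The vertex count is immediate.

Give each point a bag with the $r$ bits of its word, and each link a bag with the $r+1$ bits it reads. Arrange these bags as in the subdivided tree. For each indicator, attach a copy of its link's bag with the indicator added. To this copy, attach a three-vertex bag for each of the indicator's paths of length two. Finally, add the apex to every bag. The result is a tree decomposition with bags of size at most $r+3$.

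In $P(H)$, set the apex coordinate to zero, and make tight the edge inequality between each middle vertex and its bit vertex. An independent set on this face can contain $g_{e,\alpha}$ only if its bits have pattern $\alpha$ at $e$. Hence $\sum_\alpha z_{e,\alpha}\le1$ is valid on this face, and making these inequalities tight gives $F$.

Since $P(H)$ is a pyramid over its face with apex coordinate zero, $\widehat F$ is also a face. ∎

**Lemma 3.** *Let $Y,Y'$ be sets of labelings, and let $z$ be consistent and supported on the patterns that they use. Suppose that, at every point of some path, the words of $Y$ are disjoint from those of $Y'$. Then the sum of $z(p,\omega)$ over the distinct words $\omega$ of $Y$ at $p$ is constant along the path.*

*Proof.* Consider a link $e$ of the path. At either end of $e$, this sum equals the sum of $z_{e,\alpha}$ over the distinct patterns of $Y$ at $e$. ∎

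We next describe the configuration that causes a parity obstruction. The *type* of a nonzero word is the position of its last 1.

**Definition 2.** Let $v$ be a leaf and $u$ a proper ancestor of $v$ in $T$. Let $w$ be the child of $u$ toward $v$. A labeling $\ell'$ is a *variant of $\ell$ at $(u,v)$* if there is a nonzero word $\delta$ such that

- $\ell'=\ell$ on the nodes of the subtree rooted at $w$, and
- $\ell'=\ell+\delta$ on all other nodes of the subtree rooted at $u$.

Elsewhere $\ell'$ is arbitrary. The type of the variant is the type of $\delta$.

**Definition 3.** A *tripod* consists of a node $u$, leaves $v_1,v_2,v_3$ below distinct children of $u$, and labelings $\ell^0,\ell^1,\ell^2,\ell^3$. For $i=1,2,3$, the labeling $\ell^i$ must be a variant of $\ell^0$ at $(u,v_i)$, and the three types must be distinct.

In a tripod, $\ell^0$ and $\ell^i$ have the same word at $v_i$. The other two labelings do not have that word there.

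**Lemma 4.** *If $z$ is consistent and supported on the patterns used by a tripod, then*
$$\sum_{i=1}^3z\big(v_i,\ell^0(v_i)\big)=2\,z\big(u,\ell^0(u)\big)+\lambda(z). \tag{4}$$

*Proof.* Let $\delta_i$ be the word defining the variant $\ell^i$. Consider a point on the path from $u$ to $v_i$. There, the difference between $\ell^i$ and $\ell^0$ is $\delta_i$ with some initial bits replaced by zeros. It is thus zero or has the type of $\delta_i$. For $j\in\{1,2,3\}\setminus\{i\}$, the difference between $\ell^j$ and $\ell^0$ is $\delta_j$, which has another type.

Lemma 3 therefore applies with $Y=\{\ell^0,\ell^i\}$ and gives
$$z(v_i,\ell^0(v_i))=z(u,\ell^0(u))+z(u,\ell^i(u)).$$
The four words at $u$ are distinct, so $\lambda(z)=\sum_{i=0}^3z(u,\ell^i(u))$. Summing over $i=1,2,3$ proves (4). ∎

A *coloring* with $C$ colors assigns a color $c_v(\ell)$ to each leaf $v$ and labeling $\ell$. A tripod is *matched* if $c_{v_i}(\ell^i)=c_{v_i}(\ell^0)$ for $i=1,2,3$. From now on, write
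$$K=2^{(r-4)h}.$$

**Lemma 5.** *A coloring with no matched tripod has at least $K$ colors.*

*Proof.* Call $(u,v)$ *loose* for $\ell$ if the variants of $\ell$ at $(u,v)$ that have color $c_v(\ell)$ at $v$ include at least three types.

Fix $\ell$ and an internal node $u$. Some child of $u$ has no leaf $v$ in its subtree with $(u,v)$ loose. Otherwise we could choose one such leaf for each child, pick variants of distinct types, and obtain a matched tripod. Starting at the root and always moving to such a child, we reach a leaf $v(\ell)$ that is not loose with any of its proper ancestors.

Now fix a leaf $v=u_0$ with ancestors $u_1,\dots,u_h$, listed upward. Let $R_j$ consist of the nodes in the subtree of $u_j$ but not in that of $u_{j-1}$. The group $(\mathbb F_2^r)^h$ acts freely on labelings by adding its $j$-th component to every word in $R_j$.

Choosing a base labeling identifies each orbit with the binary strings of length $rh$. Order the blocks of a string by $j=1,\dots,h$, and the positions inside a block by $r,r-1,\dots,1$. If the strings of $\ell$ and $\ell'$ first differ in block $j$ at position $i$, then $\ell'$ is a variant of $\ell$ at $(u_j,v)$ of type $i$.

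Fix an orbit and a color, and form the prefix tree of the strings in the orbit having that color at $v$. If $v(\ell)=v$, then the string of $\ell$ passes at most two branching nodes in each block. A binary tree has at most $2^{2h}$ leaves with at most $2h$ branching ancestors.

Consequently, each value of the pair $(v(\ell),c_{v(\ell)}(\ell))$ accounts for at most a fraction $2^{2h-rh}$ of all labelings. With $C$ colors there are $3^hC$ such pairs. Hence $C\ge2^{(r-2)h}/3^h\ge K$. ∎

## 4 Lower bound based on subdeterminants

Throughout this section, $(Q,\pi)$ is an integer formulation of $P(G)$. For an inequality $a$, let $s_a(y)$ be its slack. We use two elementary facts.

**(F1)** Suppose an affine function $\phi$ has minimum zero on $Q$. By linear programming duality, $\phi=\sum_a\mu_as_a$ on $\{y:A'y=b'\}$ for some $\mu\ge0$. Every inequality with $\mu_a>0$ is tight wherever $\phi$ vanishes in $Q$.

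**(F2)** Suppose finitely many points of $Q$ project into a face of $P(G)$, and let $E_0$ be the set of inequalities tight at all of them. Then every $y$ that satisfies $A'y=b'$ and makes $E_0$ tight projects into the affine hull of that face. Indeed, if $\bar y$ is the average of the points, then $\bar y\pm\varepsilon(y-\bar y)\in Q$ for small $\varepsilon>0$. Both images lie in the face because their midpoint does.

Let $\Lambda\subseteq\mathbb Z^d$ be a lattice. Call a set $E$ of rows *unimodular on $\Lambda$* if every $B\subseteq E$ that is linearly independent as a set of functions on $\Lambda$ satisfies $B\Lambda=\mathbb Z^B$.

For a linearly independent set $B$ of rows of $A$ and $A'$, let $\iota(B)$ be the index of $B\mathbb Z^d$ in $\mathbb Z^B$. This index is the greatest common divisor of the maximal minors of $B$. In particular, $\iota(B)\le\Delta$ if all subdeterminants are at most $\Delta$.

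**Lemma 6.** *Let $\Lambda=\{w\in\mathbb Z^d:Bw=0\}$. If $E$ is not unimodular on $\Lambda$, then there is $B'\subseteq E$ such that $B\cup B'$ is linearly independent and $\iota(B\cup B')\ge2\iota(B)$.*

*Proof.* Choose $B'$ independent on $\Lambda$ with $B'\Lambda\ne\mathbb Z^{B'}$. Then $B\cup B'$ is independent. The lattice $(B\cup B')\mathbb Z^d$ projects onto $B\mathbb Z^d$ with kernel $\{0\}\times B'\Lambda$. Hence $\iota(B\cup B')=\iota(B)\,[\mathbb Z^{B'}:B'\Lambda]$. ∎

For the next lemma, let $H$ be a component of $G$, and let $z(y)$ be the restriction of $\pi(y)$ to the indicators of $H$.

**Lemma 7.** *Let $\mathcal A\subseteq\mathbb Z^d$ be a coset of a lattice $\Lambda$, and let $E$ be a set of inequalities that is unimodular on $\Lambda$. Suppose that*

1. *for every labeling $\ell$, some $y^\ell\in Q\cap\mathcal A$ has $z(y^\ell)=z^\ell$;*
2. *$z(y)$ is consistent for every $y\in\mathcal A$;*
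3. *on $\mathcal A$, each coordinate of $z(y)$ is a nonnegative combination of slacks from $E$.*

*Then the following hold.*

- *(i) If $\lambda(z(y))=1$ throughout $\mathcal A$, then $|E|\ge K$.*
- *(ii) If $z(y^*)=0$ for some $y^*\in Q\cap\mathcal A$, then $|E|\ge\sqrt K$.*

*Proof.* We construct a coloring and show that it has no matched tripod.

*Integer representations.* Let $\phi$ be an integer-valued function on $\mathcal A$ that is a nonnegative combination of slacks from $E$. Suppose it vanishes at a point of $Q\cap\mathcal A$. All slacks in the combination vanish there too. Taking this point as origin makes them linear functions on $\Lambda$.

By Carathéodory's theorem for cones, we may choose the slacks to be linearly independent. By unimodularity, their values on $\mathcal A$ then include every unit vector. Thus the coefficients are integers.

Fix such a representation for the function $z(v,\omega)$, for each leaf $v$ and word $\omega$. This is possible because the function vanishes at $y^\ell$ whenever $\ell(v)\ne\omega$. In case (ii), also fix a representation for the mass, which vanishes at $y^*$.

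*The coloring.* At $y^\ell$, all slacks are nonnegative integers and $z(v,\ell(v))=1$. So exactly one inequality in the representation of $z(v,\ell(v))$ has nonzero slack there. Its slack and its coefficient are both one. Call it $a_v(\ell)$. In case (ii), define $a_*(\ell)$ in the same way from the representation of the mass. Set
$$c_v(\ell)=a_v(\ell)\ \text{ in case (i)},\qquad c_v(\ell)=\big(a_*(\ell),a_v(\ell)\big)\ \text{ in case (ii)}.$$
There are at most $|E|$ and $|E|^2$ colors, respectively. By Lemma 5, it suffices to exclude matched tripods.

*The obstruction.* Suppose a tripod is matched, and write $y^i=y^{\ell^i}$. Let $a_i=a_{v_i}(\ell^0)$ for $i=1,2,3$. In case (ii), let $a_0=a_*(\ell^0)$. The slacks of these inequalities are as follows, with the column $a_0$ present only in case (ii):
$$
\begin{array}{c|cccc}
 &a_0&a_1&a_2&a_3\\\hline
y^0&1&1&1&1\\
y^1&1&1&0&0\\
y^2&1&0&1&0\\
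y^3&1&0&0&1
\end{array}
$$

Let $Z$ consist of the inequalities of $E$ that are tight at $y^0,\dots,y^3$ and, in case (ii), also at $y^*$. Every inequality other than $a_i$ in the representation of $z(v_i,\ell^0(v_i))$ belongs to $Z$. The same is true for $a_0$ and the mass. Also, a pattern unused by the tripod has a representation consisting entirely of inequalities in $Z$.

Choose a maximal subset of $Z$ that is independent on $\Lambda$. It remains independent when the rows $a_i$ are added. To see this, evaluate on the three directions $y^i-y^0$ in case (i), or on the four directions $y^i-y^*$ in case (ii). The rows of $Z$ vanish on these directions, while the rows $a_i$ give a square matrix of determinant $\pm2$.

Unimodularity now provides $w\in\Lambda$ such that moving by $w$ increases the slack of $a_1$ by one. It leaves unchanged the slacks of the other $a_i$ and of all inequalities in $Z$.

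The vector $z'=z(y^0+w)-z(y^0)$ is integer and consistent, and it is supported on the patterns of the tripod. Its mass is zero in both cases. Its three values $z'(v_i,\ell^0(v_i))$ are $1,0,0$. Equation (4) then says that $1$ is even, a contradiction. ∎

**Theorem 2.** *Fix $k\ge7$. For every $n$, there is an $n$-vertex graph of treewidth at most $k$ for which every totally unimodular integer formulation has size $\Omega(n^{(k-6)\gamma})$.*

*Proof.* We may assume that $n$ is large. Let $r=k-2$, and choose $h$ maximal with $\nu_r3^h\le n$. Let $G$ be $H_{r,h}$ padded with isolated vertices.

Choose an integer lift $y^\ell$ of every $I(\ell)$, and let $E_0$ be the set of inequalities tight at all these lifts. Let $\mathcal A$ be the set of integer points that satisfy $A'y=b'$ and make $E_0$ tight. Let $E$ consist of all inequalities.

By (F2), applied to the face $F$, the vector $z(y)$ is consistent and has mass one on $\mathcal A$. Fact (F1) gives condition 3 of Lemma 7. Lemma 6, with $B$ a basis of the rows of $A'$ and $E_0$, shows that $E$ is unimodular on the lattice of $\mathcal A$.

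Lemma 7(i) gives $|E|\ge K=(3^h)^{(k-6)\gamma}=\Omega(n^{(k-6)\gamma})$. ∎

For larger subdeterminants we use many copies of $H$. The apices let us examine one copy at a time.

**Definition 4.** Let $r=k-2$ and $m=2\lceil t\rceil$, and suppose that $3m\nu_r\le n$. Choose $h\ge1$ maximal with $m\nu_r3^h\le n$. The graph $G_{n,t}$ is the disjoint union of $m$ copies of $H_{r,h}$, padded to $n$ vertices with isolated vertices.

With these parameters,
$$K=\Omega\big((n/t)^{(k-6)\gamma}\big). \tag{5}$$
Let $I^*$ be the set of the $m$ apices. Let $I^{j,\ell}$ be obtained from $I^*$ by replacing the apex of copy $j$ with $I(\ell)$. All these sets lie on the face $\widehat F^{\,m}$ of $P(G_{n,t})$, where the padding coordinates are zero.

**Theorem 3.** *Fix $k\ge7$. Let $\Delta\ge1$ and $t=1+\log_2\Delta\le n$. There is an $n$-vertex graph of treewidth at most $k$ for which every integer formulation with subdeterminants at most $\Delta$ has size*
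$$\Omega\big(t\,(n/t)^{(k-6)\gamma/2}\big).$$

*Proof.* If $G_{n,t}$ is not defined, then $n/t$ is bounded. An edgeless graph suffices, since a formulation of an $n$-dimensional polytope has size at least $n$. Otherwise take $G=G_{n,t}$, and choose integer lifts $y^*$ of $I^*$ and $y^{j,\ell}$ of $I^{j,\ell}$.

Let $E_0$ be the set of inequalities tight at all the chosen lifts. For $j=1,\dots,m$, let $E_j$ consist of the inequalities outside $E_0$ that are tight at $y^*$ and at every $y^{j',\ell}$ with $j'\ne j$. The sets $E_j$ are pairwise disjoint.

Start with a basis $B$ of the rows of $A'$ and $E_0$. For $j=1,\dots,m$ in turn, let $\Lambda_j$ be the integer kernel of the current $B$. If $E_j$ is unimodular on $\Lambda_j$, call $j$ *good*. Otherwise, enlarge $B$ by rows of $E_j$ as in Lemma 6.

Each enlargement at least doubles $\iota(B)$, and $\iota(B)\le\Delta$. So there are at most $t-1$ enlargements, and at least $t$ indices are good.

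Fix a good $j$. We check the conditions of Lemma 7 for copy $j$, with $E=E_j$ and $\mathcal A=y^*+\Lambda_j$.

1. The inequalities placed in $B$ before step $j$ belong to $E_0,\dots,E_{j-1}$. They are tight at $y^*$ and at each $y^{j,\ell}$. Hence $y^{j,\ell}\in\mathcal A$.
2. Consistency follows from (F2), applied to $\widehat F^{\,m}$.
3. An indicator coordinate of copy $j$ vanishes at $y^*$ and at all $y^{j',\ell}$ with $j'\ne j$. Its representation from (F1) therefore uses only $E_0\cup E_j$. The slacks of $E_0$ vanish on $\mathcal A$.

Since $z(y^*)=0$, Lemma 7(ii) gives $|E_j|\ge\sqrt K$. The size is thus at least $t\sqrt K$, and (5) completes the proof. ∎

**Corollary 1.** *Fix $k\ge10$, let $a=(k-6)\gamma/2$, and let $1\le c<a$. Suppose every $n$-vertex graph of treewidth at most $k$ has an integer formulation of size $O(n^c)$ with subdeterminants at most $\Delta(n)$. Then*
$$\log_2\Delta(n)=\Omega\big(n^{1-(c-1)/(a-1)}\big).$$
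*In particular, linear size requires $\Delta(n)=2^{\Omega(n)}$.*

*Proof.* Put $t=1+\log_2\Delta(n)$. Either $t>n$, or Theorem 3 gives $t^{a-1}=\Omega(n^{a-c})$. ∎

The last statement is tight by Theorem 1 with $t=n$.

## 5 Lower bound based on side equations

The parity argument needs an integer projection. For flows, the order of the arcs on a cycle can take its place.

**Lemma 8.** *Give each arc $a$ of a digraph a nonnegative vector $\zeta_a$ indexed by the indicators of $H$, and put $\zeta(w)=\sum_aw_a\zeta_a$. Suppose that $\zeta(w)$ is consistent for every nonnegative circulation $w$, and that every $z^\ell$ arises in this way. Then at least $\sqrt K$ arcs have $\zeta_a\ne0$.*

*Proof.* Decompose a circulation with image $z^\ell$ into directed cycles. The image of each cycle is consistent and supported on the patterns of $\ell$, so it is a multiple of $z^\ell$. Choose a cycle $C_\ell$ for which the multiple is positive, and a starting arc on it with nonzero vector.

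Let $c_v(\ell)$ be the pair consisting of this starting arc and the first arc of $C_\ell$ that contributes positively to the word $\ell(v)$ at $v$. By Lemma 5, it suffices to exclude matched tripods.

In a matched tripod, all four cycles have the same starting arc. Let $a_i$ be the second entry of $c_{v_i}(\ell^0)$. It lies on $C_{\ell^0}$ and $C_{\ell^i}$. It does not lie on the other two cycles, whose labelings have different words at $v_i$. Thus $a_1,a_2,a_3$ are distinct, and we may assume that they occur in this order on $C_{\ell^0}$.

Follow $C_{\ell^0}$ from its starting arc through $a_2$, and then return along $C_{\ell^2}$. This closed walk has a consistent image $z$, supported on the patterns of $\ell^0$ and $\ell^2$. These two labelings differ at every point between $v_1$ and $v_3$. Lemma 3 gives
$$z(v_1,\ell^0(v_1))=z(v_3,\ell^0(v_3)).$$
The left side is positive because the walk uses $a_1$. The right side is zero, because the walk leaves $C_{\ell^0}$ before $a_3$ and no arc of $C_{\ell^2}$ contributes to it. This is a contradiction. ∎

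**Theorem 4.** *Fix $k\ge7$. Let $q\ge0$ and $t=q+1\le n$. There is an $n$-vertex graph of treewidth at most $k$ for which every flow formulation with at most $q$ side equations has*
$$\Omega\big(t\,(n/t)^{(k-6)\gamma/2}\big)$$
*arcs. The supplies, capacities, side equations and projection may be arbitrary and real.*

*Proof.* As in Theorem 3, we may take $G=G_{n,t}$. Choose real lifts $y^*$ and $y^{j,\ell}$. Each difference $y^{j,\ell}-y^*$ corresponds to a nonnegative circulation $w^{j,\ell}$ in the residual digraph of $y^*$.

Keep only the residual arcs used by these circulations. There are at most twice as many as in the original digraph. Let $L$ be the linear space of circulations on them that satisfy the homogeneous side equations. For $w\in L$, let $\zeta(w)$ be the change in all indicator coordinates when $y^*$ moves by $w$.

A nonnegative $w\in L$ is a feasible direction at $y^*$, so $\zeta(w)\ge0$. By Farkas' lemma, there are nonnegative vectors $\zeta_a$ with $\zeta(w)=\sum_aw_a\zeta_a$ on $L$. Use this formula to extend $\zeta$ to all circulations.

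The sum $\bar w$ of all the $w^{j,\ell}$ is positive on every retained arc. For $w\in L$ and small $\eta>0$, both $\bar w+\eta w$ and $\bar w-\eta w$ are therefore feasible directions. A small step along $\bar w$ projects into the face $\widehat F^{\,m}$, so the same holds for these two directions. It follows that $\zeta(w)$ is consistent in every copy for all $w\in L$.

For an arbitrary circulation $w$, define its *defect* as the vector of values that the homogeneous consistency equations of all copies take at $\zeta(w)$. The defect is linear in $w$ and vanishes on $L$. Since $L$ has codimension at most $q$ in the space of circulations, the defects span a space of dimension at most $q$.

Let $D_j$ be the set of arcs used by the circulations $w^{j,\ell}$ for a fixed $j$. By nonnegativity, $\zeta_a$ is supported in copy $j$ for each $a\in D_j$. Hence a circulation in $D_j$ has its defect supported on the equations of copy $j$.

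Nonzero defects from different $D_j$ are thus linearly independent. So for at least $m-q\ge t$ indices $j$, every circulation in $D_j$ has zero defect. By Lemma 8, each such $D_j$ contains at least $\sqrt K$ arcs with nonzero vector. These arcs are distinct for different $j$, since their vectors are supported in different copies.

The original digraph therefore has at least $t\sqrt K/2$ arcs, and (5) applies. ∎

## 6 Conclusion

For fixed treewidth $k\ge10$, linear-size formulations for independent set are far from network flow problems in the worst case. Integer ones need exponential subdeterminants, and flow formulations need linearly many side equations. Between the totally unimodular and linear-size extremes, cutting a tree decomposition into pieces is optimal up to the constant multiplying $k$ in the exponent. For totally unimodular integer formulations, that constant is exactly $\log_32$.

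Two gaps remain. For general $\Delta$, and for real flow formulations, our bounds place the constant between $\frac12\log_32$ and $\log_32$. Also, the subdeterminant bounds concern integer formulations only; we remove this assumption just for flows.

The second gap leads to the following question. Can the independent set polytope of every graph of treewidth $k$ be written as a *real* affine image of a totally unimodular polyhedron of size $f(k)n^{O(1)}$?

## References

[1] P. Aboulker, S. Fiorini, T. Huynh, M. Macchia, and J. Seif. Extension complexity of the correlation polytope. *Operations Research Letters*, 47(1):47–51, 2019.

[2] S. Artmann, R. Weismantel, and R. Zenklusen. A strongly polynomial algorithm for bimodular integer linear programming. In *STOC*, 2017.

[3] J. Bader, R. Hildebrand, R. Weismantel, and R. Zenklusen. Mixed integer reformulations of integer programs and the affine TU-dimension of a matrix. *Mathematical Programming*, 169, 2018.

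[4] A. Buchanan and S. Butenko. Tight extended formulations for independent set. *Optimization Online*, 2014; revised 2015.

[5] J.A. Ellis, I.H. Sudborough, and J.S. Turner. The vertex separation and search number of a graph. *Information and Computation*, 113(1):50–79, 1994.

[6] Y. Faenza, G. Muñoz, and S. Pokutta. New limits of treewidth-based tractability in optimization. arXiv:1807.02551.

[7] S. Fiorini, G. Joret, S. Weltge, and Y. Yuditsky. Integer programs with bounded subdeterminants and two nonzeros per row. In *FOCS*, 2021.

[8] S. Fiorini and K. Pashkovich. Uncapacitated flow-based extended formulations. *Mathematical Programming*, 153, 2015. arXiv:1306.3119.

[9] P. Hrubeš and A. Yehudayoff. On isoperimetric profiles and computational complexity. In *ICALP*, 2016.

[10] T. Kloks. *Treewidth: Computations and Approximations*. Lecture Notes in Computer Science 842. Springer, 1994.

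[11] P. Kolman and M. Koutecký. Extended formulation for CSP that is compact for instances of bounded treewidth. *Electronic Journal of Combinatorics*, 22(4):P4.30, 2015.

[12] M. Laurent. Sums of squares, moment matrices and optimization over polynomials. In *Emerging Applications of Algebraic Geometry*, pages 157–270. Springer, 2009. See the updated version.

[13] R.K. Martin, R.L. Rardin, and B.A. Campbell. Polyhedral characterization of discrete dynamic programming. *Operations Research*, 38(1):127–138, 1990.

[14] T.D. Parsons. Pursuit-evasion in a graph. In *Theory and Applications of Graphs*, Lecture Notes in Mathematics 642, pages 426–441. Springer, 1978.

[15] I. Razgon. On the read-once property of branching programs and CNFs of bounded treewidth. arXiv:1411.0264.

[16] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
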